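# Instance-Optimal Private Estimation Without Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one ε-differentially private mechanism can attain the local minimax risk of a functional at every distribution in a family. Asi, Duchi, Haque, Li and Ruan (2024) attain it up to a factor equal to the log covering number of the family, which is of order $d\log n$ for a $d$-parameter model. We determine the necessary loss up to universal constants, for every family and every $\varepsilon\le1$. The factor in sample size needed to attain the local minimax risk of all bounded functionals equals the normalized sample complexity of testing two separated subfamilies. This factor is $O(d)$ for every $d$-parameter exponential family, with no moment or compactness assumption, and the order $d$ is sharp. Moreover, the part of the error caused by privacy carries no logarithm and no dependence on the dimension. Both results come from a mechanism that selects a location and a scale at the same time.

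## 1. Introduction

In private statistical estimation, an algorithm receives $n$ samples from an unknown $P\in\mathcal P$ and must estimate a real parameter $\theta(P)$ under differential privacy. Worst-case risk says little about easy distributions. A finer benchmark is the *local minimax risk* (Donoho and Liu, 1991; Cai and Low, 2015), the risk of an algorithm that is told the truth is either $P$ or its hardest alternative.

Whether a single algorithm can meet this benchmark everywhere is delicate even without privacy; see Compton and Valiant (2025) and Wang and Gao (2026) for location models. Under privacy, Asi and Duchi (2020) treat statistics of the sample. For population parameters, McMillan et al. (2022) ask when instance-optimal mechanisms exist, and construct them for regular one-parameter exponential families.

The strongest general result we know of is due to Asi et al. (2024). Writing $[t]_b$ for the projection of $t$ onto $[-b,b]$, they introduce

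$$D_\varepsilon(P,Q)=\int(p-q)\Big[\log\frac pq\Big]_\varepsilon,\qquad \omega_\varepsilon(\delta;P)=\sup_{Q\in\mathcal P}\{|\theta(Q)-\theta(P)|:D_\varepsilon(P,Q)\le\delta\}.$$

They bound the local minimax risk below by a multiple of $\omega_\varepsilon(c/n;P)$. Their main theorem (Theorem 13 and Proposition 16) states that, with probability $1-\beta$, their T-mechanism has error at most

$$\omega_\varepsilon\Big(\frac{C\log(|\mathcal P_\eta|/\beta)}{n};P\Big),\tag{1}$$

where $\mathcal P_\eta$ is a total variation cover of radius $\eta\asymp n^{-2}$.

Three gaps remain. The logarithm in (1) grows with $n$ even in one dimension. It is infinite for non-compact families. It also inflates the privacy error as much as the sampling error. This paper closes all three.

### 1.1. Our contributions

To separate sampling error from privacy error, we use a modulus with two radii:

$$\Omega(s,\tau;P)=\sup_{Q\in\mathcal P}\{|\theta(Q)-\theta(P)|:\ \mathrm{TV}(P,R)\le\tau\text{ and }H^2(R,Q)\le s\text{ for some }R\}.$$

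Here $H$ is the Hellinger distance, and $R$ need not belong to $\mathcal P$. Lemma 1 below gives

$$\omega_\varepsilon(\delta;P)\le\Omega(2\delta,2\delta/\varepsilon;P)\le\omega_\varepsilon(288\delta;P).\tag{2}$$

For a $d$-parameter exponential family on which $\Omega$ grows at most polynomially, the bounds at constant confidence compare as follows, up to constants.

| Result | Error at $P$ |
|---|---|
| Lower bound (Asi et al., 2024) | $\Omega\big(\frac1n,\frac1{n\varepsilon};P\big)$ |
| T-mechanism, given a cover of size $n^{O(d)}$ | $\Omega\big(\frac{d\log n}n,\frac{d\log n}{n\varepsilon};P\big)$ |
| This paper, with no cover needed | $\Omega\big(\frac dn,\frac1{n\varepsilon};P\big)$ |

The growth assumption only simplifies the table. Our main theorems do not use it.

**The local minimax risk (Section 2).** We identify this risk as an exponentially discounted modulus. It can exceed $\omega_\varepsilon(C/n;P)$ by an arbitrary factor.

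**The price of instance-optimality for every family (Section 3).** We define a testing index $\kappa_\varepsilon(\mathcal P)$. For every bounded functional, $O(\kappa_\varepsilon n)$ samples suffice to match the $n$-sample local minimax risk at all $P$, up to a universal constant. No smaller order of sample size works for all functionals (Theorem 4).

**A dimension-free privacy cost (Section 4).** Theorem 7 gives an explicit bound for exponential families, their unions, smooth parametric models, and every family to which (1) applies. Its total variation radius matches the lower bound up to a universal constant. The factor $d$ in its Hellinger radius is necessary.

**Robust estimation (Section 5).** The same mechanism removes the logarithms from the robust rates of Asi et al. (2024).

Our results are statistical, and we make no claim about running time.

### 1.2. Problem Setting

The data $\mathcal S=(S_1,\dots,S_n)$ are i.i.d. from $P\in\mathcal P$ on a standard Borel space $\mathbb S$. The functional $\theta:\mathcal P\to\mathbb R$ is bounded and otherwise arbitrary. Throughout, $0<\varepsilon\le1$, and $c,C$ denote positive universal constants that may change between lines.

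An algorithm is ε-DP if changing one sample changes the probability of any output event by a factor of at most $e^\varepsilon$ (Dwork et al., 2006). Put $\mathsf{Err}(\mathcal A,P)=\mathbb E|\mathcal A(\mathcal S)-\theta(P)|$. The local minimax risk is

$$\mathfrak M_{n,\varepsilon}(P)=\sup_{Q\in\mathcal P}\ \inf_{\mathcal A}\ \max\{\mathsf{Err}(\mathcal A,P),\mathsf{Err}(\mathcal A,Q)\},$$

where $\mathcal A$ ranges over ε-DP algorithms on $n$ samples. This is Definition 3 of Asi et al. (2024).

### 1.3. Preliminaries

**Tests.** We identify an algorithm with binary output with its acceptance probability $\phi:\mathbb S^n\to[0,1]$. It *separates $A$ from $B$ with error $\alpha$* if $\mathbb E_P(1-\phi)\le\alpha$ for all $P\in A$ and $\mathbb E_Q\phi\le\alpha$ for all $Q\in B$.

**Divergences.** We write $Pg=\int g\,dP$ and $H^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2$. Recall that $H^2\le\mathrm{TV}\le\sqrt2H$ and $H^2\le\chi^2$. For a clipping level $b$, let $\ell_{P,Q}=[\log(p/q)]_b$, with value $0$ where $p=q=0$. Let $D_b(A,B)=\inf_{P\in A,Q\in B}D_b(P,Q)$.

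The next lemma collects variants of facts from Canonne et al. (2019) and Asi et al. (2024). We prove it in Appendix B.

**Lemma 1** *Let $0<b\le1$ and $D=D_b(P,Q)$.*

1. *With $z=\mathrm{TV}(P,Q)$, we have $\frac12z\min\{z,b\}\le D\le\min\{2bz,\,16H^2(P,Q)\}$.*
2. *$D\le8D_b(P,R)+8D_b(R,Q)$ for every $R$.*
3. *Some distribution $R$ satisfies $\mathrm{TV}(P,R)\le2D/b$ and $\chi^2(R\|Q)\le2D$.*
4. *$P\ell_{P,Q}^2\le2D$. If $|g|\le b$ and $0<\gamma\le\frac12$, then $|Qg-Pg|\le\gamma Pg^2+D/\gamma$.*

By parts 1 and 2, every $Q$ admitted in $\Omega(s,\tau;P)$ satisfies

$$D_b(P,Q)\le128s+16b\tau.\tag{3}$$

Together with part 3, this gives (2).

## 2. Local Minimax Lower Bounds

An alternative that is easy to reject still contributes to the risk if its parameter is far away. This suggests the *discounted modulus*

$$W_{n,\varepsilon}(P)=\sup_{Q\in\mathcal P}|\theta(Q)-\theta(P)|\,e^{-nD_\varepsilon(P,Q)}.$$

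Its form recalls smooth sensitivity (Nissim et al., 2007). The proof below combines the coupling method of Acharya et al. (2018) with a change of measure.

**Theorem 2** *For every $P\in\mathcal P$,*
$$\tfrac14W_{10n,\varepsilon}(P)\le\mathfrak M_{n,\varepsilon}(P)\le e\,W_{cn,\varepsilon}(P).$$

**Proof** Fix $Q$ with $\Delta=|\theta(Q)-\theta(P)|>0$, and let $D=D_\varepsilon(P,Q)$. Given an ε-DP algorithm $\mathcal A$, set
$$\phi(\mathcal S)=\mathbb E_{\mathcal A}\big(1-|\mathcal A(\mathcal S)-\theta(P)|/\Delta\big)_+,\qquad\mu=\mathbb E_P\phi.$$
Then $\mathsf{Err}(\mathcal A,P)\ge\Delta(1-\mu)$ and $\mathsf{Err}(\mathcal A,Q)\ge\Delta\,\mathbb E_Q\phi$. For the lower bound, it suffices to show that $\mu\ge\frac12$ implies $\mathbb E_Q\phi\ge\frac14e^{-10nD}$.

Take $R$ from Lemma 1(3). Couple $P^n$ and $R^n$ so that the Hamming distance $K$ between the datasets has mean at most $2nD/\varepsilon$. Group privacy, followed by Jensen's inequality under the weight $\phi/\mu$, gives
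$$\mathbb E_R\phi\ge\mathbb E[\phi(\mathcal S)e^{-\varepsilon K}]\ge\mu e^{-\varepsilon\mathbb EK/\mu}\ge\tfrac12e^{-4nD}.$$
By Cauchy–Schwarz, $(\mathbb E_R\phi)^2\le(1+\chi^2(R\|Q))^n\,\mathbb E_Q\phi\le e^{2nD}\mathbb E_Q\phi$. The lower bound follows.

For the upper bound, we use Proposition 8 below, whose proof does not depend on this theorem. Apply it to the family $\{P,Q\}$ with $d=1$, $b=\varepsilon$ and $x=nD/(2C_0)$. If $x\ge1$, we get a test with error $e^{-x}$, and hence risk at most $\Delta e^{-x}$. If $x<1$, the constant output $\theta(P)$ has risk at most $\Delta\le e\Delta e^{-x}$. ■

Combining Theorem 2 with (3) gives

$$\mathfrak M_{n,\varepsilon}(P)\ge\frac14\sup_{k\ge1}2^{-k}\,\Omega\Big(\frac{ck}n,\frac{ck}{n\varepsilon};P\Big).\tag{4}$$

The supremum cannot be dropped. For a fixed two-point family with distinct parameters, $\omega_\varepsilon(C/n;P)$ vanishes for large $n$, while the risk stays positive. In particular, the upper bound in Lemma 34 of Asi et al. (2024) needs a growth condition.

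## 3. Multiscale Framework

An exponential mechanism over a grid pays the logarithm of the grid size. We avoid this cost by letting grids of all scales compete. Fine cells receive a larger prior weight, and in return they must pass more stringent tests.

The construction combines estimation by testing (Le Cam, 1973; Birgé, 2006), the exponential mechanism (McSherry and Talwar, 2007), and Lepskii's (1991) preference for the finest scale that the data do not reject. Raskhodnikova and Smith (2016) also select among scales privately, at a cost logarithmic in the number of candidates.

Fix $a\ge2$. Suppose we have neighborhoods $N_k(P)\subset\mathcal P$, for $k=1,2,\dots$, that satisfy two conditions.

**(C1)** (Testability) If $A,B\subset\mathcal P$ and $B\cap N_k(P)=\emptyset$ for all $P\in A$, then some ε-DP test on the available samples separates $A$ from $B$ with error $2^{-5ak}$.

**(C2)** (Exhaustion) For some $k_0$, we have $N_{k_0}(P)=\mathcal P$ for all $P$.

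Define
$$r(P)=\sup_{k\ge1}\ 2^{-k}\sup_{Q\in N_k(P)}|\theta(Q)-\theta(P)|.$$
Let $\Delta$ be the diameter of $\theta(\mathcal P)$, which we may assume is positive. By (C2), $2^{-k_0-1}\Delta\le r(P)\le\Delta$.

For each scale $\sigma\in\{2^{-j}\Delta:0\le j\le k_0+1\}$, choose a maximal $\sigma$-separated subset of $\theta(\mathcal P)$. A *cell* is a pair $u=(t,\sigma)$ with $t$ in this subset. There are finitely many cells. Put
$$A_u=\{P:|\theta(P)-t|\le\sigma,\ r(P)\le\sigma\},\qquad B_{u,k}=\{Q:|\theta(Q)-t|>2^{k+1}\sigma\}.$$
If $P\in A_u$ and $Q\in N_k(P)$, then $|\theta(Q)-t|\le2^k\sigma+\sigma$, so $Q\notin B_{u,k}$. Thus (C1) provides a test $\phi_{u,k}$ that separates $A_u$ from $B_{u,k}$. We take $\phi_{u,k}\equiv1$ when $B_{u,k}$ is empty, as it is for $k\ge k_0$.

The *multiscale mechanism* draws a cell with probability

$$\Pr\big(u=(t,\sigma)\mid\mathcal S\big)\ \propto\ \sigma^{-a}\sqrt{v_u(\mathcal S)},\qquad v_u=\min_{k\ge1}\max\{\phi_{u,k},\,2^{-4ak}\},\tag{M}$$

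and returns $\hat\theta=t$.

**Theorem 3** *Under (C1) and (C2), mechanism (M) is ε-DP. For all $P\in\mathcal P$ and $y>0$,*
$$\Pr\big(|\hat\theta-\theta(P)|>y\big)\le\big(68\,r(P)/y\big)^a.$$
*In particular, the error is at most $136\,r(P)$ in expectation, and also with probability at least $1-2^{-a}$.*

**Proof** Changing one sample changes each $v_u$ by a factor of at most $e^\varepsilon$. Each weight, and the sum of the weights, therefore changes by a factor of at most $e^{\varepsilon/2}$. This proves privacy.

Fix $P$. There is a cell $u_*=(t_*,\sigma_*)$ with $P\in A_{u_*}$ and $\sigma_*\le2r(P)$. Markov's inequality gives $\Pr(\phi_{u_*,k}<\frac12)\le2\cdot2^{-5ak}$. Hence
$$\mathbb E[1/v_{u_*}]\le2+\sum_{k\ge1}2^{4ak}\cdot2\cdot2^{-5ak}\le3.$$

Define the *level* of a cell $u=(t,\sigma)$ as the least integer $k\ge0$ with $|t-\theta(P)|\le2^{k+2}\sigma$. If $k\ge1$, then $P\in B_{u,k}$, so $\mathbb Ev_u\le2\cdot2^{-4ak}$. This bound is trivial for $k=0$. We bound the normalizer in (M) below by the weight of $u_*$ and apply Cauchy–Schwarz:
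$$\Pr(u)\le(\sigma_*/\sigma)^a\sqrt{\mathbb Ev_u\cdot\mathbb E[1/v_{u_*}]}\le3(\sigma_*/\sigma)^a\,2^{-2ak}.$$

Each scale has at most $2^{k+3}+1\le9\cdot2^k$ cells of level $k$. Such a cell has error above $y$ only if $\sigma>2^{-k-2}y$. The sum of $\sigma^{-a}$ over these scales is at most $\frac43(2^{k+2}/y)^a$. Therefore
$$\Pr\big(|\hat\theta-\theta(P)|>y\big)\le36\Big(\frac{4\sigma_*}y\Big)^a\sum_{k\ge0}2^{k-ak}\le72\Big(\frac{8r(P)}y\Big)^a\le\Big(\frac{68r(P)}y\Big)^a.$$
Integrating this tail gives the bound in expectation. ■

### 3.1. The price of instance-optimality

Let $\mathfrak N_\varepsilon(A,B)$ be the least number of samples with which an ε-DP test separates $A$ from $B$ with error $1/8$. For two single distributions it has order $1/D_\varepsilon$ (Canonne et al., 2019; Asi et al., 2024). The *testing index* measures how much harder composite hypotheses can be:
$$\kappa_\varepsilon(\mathcal P)=\max\Big\{1,\ \sup_{A,B}\ \mathfrak N_\varepsilon(A,B)\,D_\varepsilon(A,B)\Big\}.$$
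The supremum is over nonempty $A,B\subset\mathcal P$ with $D_\varepsilon(A,B)>0$.

**Theorem 4** *Let $\mathcal P$ be any family, and let $\kappa=\kappa_\varepsilon(\mathcal P)$.*

1. *For every bounded $\theta$, every $n$ and every $N\ge404\kappa n$, some ε-DP mechanism on $N$ samples satisfies*
$$\mathsf{Err}(\mathcal A,P)\le544\,\mathfrak M_{n,\varepsilon}(P)\quad\text{for all }P\in\mathcal P.$$
2. *Conversely, let $K\ge1$ and $\Lambda\ge2$. Suppose that for every $\{0,1\}$-valued $\theta$ and every $n$, some ε-DP mechanism on at most $Kn$ samples has $\mathsf{Err}(\mathcal A,P)\le\Lambda\mathfrak M_{n,\varepsilon}(P)$ for all $P$. Then $\kappa\le CK\log\Lambda$.*

**Proof** For part 1, take $a=2$, $\delta_k=k\log2/(10n)$ and $N_k(P)=\{Q:D_\varepsilon(P,Q)<\delta_k\}$. Condition (C2) holds because $D_\varepsilon\le2$.

Nonempty sets $A,B$ as in (C1) have $\mathfrak N_\varepsilon(A,B)\le\kappa/\delta_k$. Run the corresponding test on $28k$ disjoint blocks and take a majority vote. The vote is ε-DP and uses at most $28k\kappa/\delta_k\le404\kappa n$ samples. By Hoeffding's inequality, its error is at most $e^{-56k(3/8)^2}\le2^{-10k}$. So (C1) holds.

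On $N_k(P)$ we have $2^{-k}\le e^{-10nD_\varepsilon(P,Q)}$. Thus $r(P)\le W_{10n,\varepsilon}(P)\le4\mathfrak M_{n,\varepsilon}(P)$, and Theorem 3 gives the claim.

For part 2, fix $A,B$ with $\delta=D_\varepsilon(A,B)>0$, and define $\theta(Q)=1\{D_\varepsilon(\{Q\},A)<\delta/16\}$. Then $\theta=1$ on $A$ and $\theta=0$ on $B$. If $P\in A\cup B$ and $\theta(Q)\ne\theta(P)$, then $D_\varepsilon(P,Q)\ge\delta/16$. This holds by definition for $P\in A$, and by Lemma 1(2) for $P\in B$.

Theorem 2 now gives $\mathfrak M_{n,\varepsilon}(P)\le e^{1-cn\delta/16}$ on $A\cup B$. For $n=\lceil C\log\Lambda/\delta\rceil$, the assumed mechanism has error at most $1/8$ there. Clip its output to $[0,1]$ and accept with that probability. This shows that $\mathfrak N_\varepsilon(A,B)\le Kn$, and the claim follows because $\delta\le2$. ■

**Example** The testing index can be far smaller than the entropy in (1). Let $\mathcal P$ consist of $M$ point masses $P_1,\dots,P_M$, so that all pairwise divergences equal $2\varepsilon$. A noisy count of the samples lying in the support of $A$ shows that $\kappa_\varepsilon\le C$ for every $M$.

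The T-mechanism itself loses a logarithm here. Its weights lie in $[e^{-2n\varepsilon},1]$, so it selects $P_1$ with probability at most $e^{2n\varepsilon}/M$. For $\theta(P)=1\{P\ne P_1\}$, its error at $P_1$ is at least $1/2$ whenever $n\le\log(M/2)/(2\varepsilon)$. Theorems 2 and 4 give error $Ce^{-cn\varepsilon}$.

## 4. Private Estimation for Finite-Dimensional Families

We now construct the tests explicitly. An *exponential family with $m$ parameters* consists of densities $f(z)\exp(\langle\eta,\mathsf t(z)\rangle-\Psi(\eta))$, where $\mathsf t:\mathbb S\to\mathbb R^m$ is any measurable map and $\Psi(\eta)$ is finite. A single distribution is the case $m=0$.

The next definition extends the local metric dimension of Le Cam and Birgé by allowing the points of a net to be whole exponential families.

**Definition 5** *Let $d\ge1$. The family $\mathcal P$ has* dimension at most $d$ at sample size $n$ *if the following holds for each $b\in(0,1]$. There are countably many countable sets $\mathcal E_j$, each contained in an exponential family with at most $d$ parameters, whose union $\mathcal E$ satisfies:*

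- *(D1) Every $P\in\mathcal P$ has an approximant $P_0\in\mathcal E$ with $nD_b(P,P_0)\le d$.*
- *(D2) For all $P_0\in\mathcal E$ and $s\ge1$, at most $(es)^d$ of the sets $\mathcal E_j$ meet $\{Q:nD_b(P_0,Q)\le sd\}$.*

**Proposition 6** *The following values of $d$ are valid.*

1. *If $\mathcal P$ has a total variation cover of radius $1/(2n)$ and size $M$, take $d=\max\{1,\log M\}$.*
2. *If $\mathcal P$ lies in a union of $M$ exponential families with at most $m$ parameters each, take $d=\max\{1,m,\log M\}$ for every $n$.*
3. *Let $\mathcal P=\{P_u:u\in U\}$ with $U\subset\mathbb R^m$. Suppose $\mathrm{TV}(P_u,P_v)\ge\|u-v\|/L$ and $H(P_u,P_v)\le L\|u-v\|$ for some $L\ge1$. Take $d=m\log(65L^4)$ for every $n$.*

The proof is in Appendix C.3. By part 1, $d$ is never of larger order than the log covering number in (1). We can now state the main bound.

**Theorem 7** *Let $\mathcal P$ have dimension at most $d$ at sample size $n$, let $\theta$ be bounded, and let $a\ge2$. There is an ε-DP mechanism on $n$ samples whose error at every $P\in\mathcal P$ is at most*

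$$136\,\sup_{k\ge1}2^{-k}\,\Omega\Big(\frac{C(d+ak)}n,\ \frac{Cak}{n\varepsilon};P\Big),\tag{5}$$

*both in expectation and with probability at least $1-2^{-a}$. For $a=2$, every integer $1\le n'\le cn/d$, and $\varepsilon'=\min\{1,d\varepsilon\}$, it satisfies*

$$\mathsf{Err}(\mathcal A,P)\le544\,\mathfrak M_{n',\varepsilon'}(P)\le544\,\mathfrak M_{n',\varepsilon}(P).\tag{6}$$

For $a=2$, the bound (5) differs from the lower bound (4) only by universal constants and the term $d/n$ in the Hellinger radius.

### 4.1. Private tests between subfamilies

We use the centered, clipped likelihood ratio of Asi et al. (2024):
$$T_{P,Q}(\mathcal S)=\sum_{i=1}^n\Big(\ell_{P,Q}(S_i)-\tfrac12\big(P\ell_{P,Q}+Q\ell_{P,Q}\big)\Big).$$
It satisfies $T_{Q,P}=-T_{P,Q}$ and has sensitivity $2b$.

We depart from their choice $b=\varepsilon$. Uniform control of the scores already requires a margin of order $d$. A margin that large can absorb more noise, so we can afford to clip less.

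**Proposition 8** *There is a universal constant $C_0$ with the following property. Let $\mathcal P$ have dimension at most $d$ at sample size $n$. Let $x\ge1$ and $0<b\le\min\{1,\varepsilon(d+x)/x\}$. If $A,B\subset\mathcal P$ satisfy $nD_b(A,B)\ge C_0(d+x)$, then an ε-DP test on $n$ samples separates them with error $e^{-x}$.*

The proof rests on the following lemma, proved in Appendix C.2.

**Lemma 9** *Let $P$, $P_0$ and $\mathcal E$ be as in Definition 5, let $\mathcal S\sim P^n$, and let $x\ge0$. With probability at least $1-e^{-x}$,*
$$T_{P_0,Q}(\mathcal S)\ge\frac n8D_b(P_0,Q)-C(d+x)\quad\text{for all }Q\in\mathcal E.$$

**Proof of Proposition 8** We may assume $A$ and $B$ are nonempty. Let $A_0,B_0\subset\mathcal E$ be their sets of approximants. Two applications of Lemma 1(2) give
$$nD_b(A_0,B_0)\ge\big(nD_b(A,B)-72d\big)/64.$$
Define
$$T=\sup_{P'\in A_0}\inf_{Q'\in B_0}T_{P',Q'},\qquad\phi=\frac1{1+e^{-\varepsilon T/(2b)}}.$$
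Since $T$ has sensitivity $2b$, both $\log\phi$ and $\log(1-\phi)$ have sensitivity $\varepsilon$. The test is therefore ε-DP.

Under $P\in A$, we have $T\ge\inf_{Q'\in B_0}T_{P_0,Q'}$. If $C_0$ is large enough, Lemma 9 gives $T\ge4(d+x)$ with probability at least $1-e^{-2x}$. On this event $1-\phi\le e^{-2x}$, by the restriction on $b$. Hence $\mathbb E_P(1-\phi)\le2e^{-2x}\le e^{-x}$.

Under $Q\in B$ with approximant $Q_0$, we have $-T\ge\inf_{P'\in A_0}T_{Q_0,P'}$, and the same argument applies. ■

**Proof of Theorem 7** Set
$$x_k=5ak\log2,\qquad b_k=\min\Big\{1,\frac{\varepsilon(d+x_k)}{x_k}\Big\},\qquad\delta_k=\frac{C_0(d+x_k)}n,$$
and let $N_k(P)=\{Q:D_{b_k}(P,Q)<\delta_k\}$. Proposition 8 gives (C1). Condition (C2) holds because $\delta_k\to\infty$.

For $Q\in N_k(P)$, take $R$ from Lemma 1(3). If $b_k<1$, then $\mathrm{TV}(P,R)\le2C_0x_k/(n\varepsilon)$ and $H^2(R,Q)\le2\delta_k$. If $b_k=1$, then
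$$H^2(P,Q)\le2H^2(P,R)+2H^2(R,Q)\le8\delta_k,$$
and we use $P$ itself as the intermediate distribution. In both cases $Q$ is admitted in the $k$th term of (5). Theorem 3 now proves (5).

For $a=2$, inequality (3) shows that every $Q$ admitted in the $k$th term has $D_{\varepsilon'}(P,Q)\le Cdk/n$. If $n'\le cn/d$, then $2^{-k}\le e^{-10n'D_{\varepsilon'}(P,Q)}$. So (5) is at most $136\,W_{10n',\varepsilon'}(P)$, and Theorem 2 gives (6). ■

### 4.2. Comparison with the T-mechanism

Under a doubling condition, which is a case of Condition 1 of Asi et al. (2024), the supremum in (5) reduces to a single term.

**Corollary 10** *Let $\beta\le1/4$, and take $a=\log_2(1/\beta)$ in Theorem 7. If $\omega_\varepsilon(2\delta;P)\le\lambda\,\omega_\varepsilon(\delta;P)$ for all $\delta\ge1/n$, then with probability at least $1-\beta$,*
$$|\hat\theta-\theta(P)|\le C_\lambda\,\omega_\varepsilon\Big(\frac{d+\log(1/\beta)}n;P\Big).$$
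*If $\Omega(2s,2\tau;P)\le\lambda\,\Omega(s,\tau;P)$ for all $s,\tau>0$, then with the same probability,*
$$|\hat\theta-\theta(P)|\le C_\lambda\,\Omega\Big(\frac{d+\log(1/\beta)}n,\frac{\log(1/\beta)}{n\varepsilon};P\Big).$$
*The constant $C_\lambda$ depends only on $\lambda\ge1$.*

**Proof** Multiplying the radii by $Ck$ multiplies the modulus by at most $\lambda(Ck)^{\log_2\lambda}$, and the factor $2^{-k}$ absorbs this. For the first claim, apply (3) beforehand. ■

Without a growth condition, (1) and (5) need not be comparable, but one mechanism attains both with high probability. Split the privacy budget in half. The proof of (1) yields $\hat P$ with $D_\varepsilon(P,\hat P)\le\delta:=C\log(|\mathcal P_\eta|/\beta)/n$ with probability $1-\beta$. Project $\hat\theta$ onto the closed convex hull of $\{\theta(Q):D_\varepsilon(Q,\hat P)\le\delta\}$. On that event the hull contains $\theta(P)$, so the error does not increase. By Lemma 1(2), the error is also at most $\omega_\varepsilon(16\delta;P)$.

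### 4.3. The dependence on dimension is sharp

**Proposition 11** *Every subset of an exponential family with $m\ge1$ parameters has $\kappa_\varepsilon\le Cm$. For every $m$ and $\varepsilon$, some set of at most $2^m$ Gaussians $N(\mu,I_m)$ has $\kappa_\varepsilon\ge cm$.*

**Proof** The upper bound follows from Propositions 6 and 8 with $b=\varepsilon$ and $x=3$.

For the lower bound we may assume $m\ge20$. We use a standard construction from linear codes. At most $2^{0.47m}$ vectors in $\mathbb F_2^m$ have weight at most $m/10$. A random $\lfloor m/2\rfloor\times m$ binary matrix annihilates a given nonzero vector with probability $2^{-\lfloor m/2\rfloor}$. So for some such matrix, every set of at most $m/10$ columns is linearly independent.

Let $\mathcal C$ be its row space. A uniform element of any coset of $\mathcal C$ is uniform on every set of at most $m/10$ coordinates. Since $|\mathcal C|\,2^{0.47m}<2^m$, some coset $\mathcal C'$ has Hamming distance more than $m/10$ from $\mathcal C$.

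Put $\gamma=\varepsilon/\sqrt m$, and let $A$ and $B$ consist of the distributions $N(\gamma z,I_m)$ for $z\in\mathcal C$ and $z\in\mathcal C'$, respectively. Their means are at least $\varepsilon/\sqrt{10}$ apart, so Lemma 1(1) gives $D_\varepsilon(A,B)\ge c\varepsilon^2$.

Let $t\le\gamma\sqrt n/2$ be the total variation distance between $N(0,1)^n$ and $N(\gamma,1)^n$. The $n$ observations of coordinate $j$ have law $(1-t)\nu+t\nu_{z_j}$ for a common distribution $\nu$. The dataset can therefore be generated by reading each bit $z_j$ independently with probability $t$.

When at most $m/10$ bits are read, the uniform mixtures over $A$ and $B$ produce the same law. By Markov's inequality, these mixtures are within total variation distance $10t$. A test with error $1/8$ requires $10t\ge3/4$. Hence $\mathfrak N_\varepsilon(A,B)\ge cm/\varepsilon^2$. ■

By Theorem 4, the worst-case price of instance-optimality is therefore $\Theta(m)$ for $m$-parameter exponential families. In particular, $d$ cannot be replaced by $o(d)$ in (5).

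## 5. Implications to robust statistical estimation

Following Asi et al. (2024), define the error under a fraction $\tau$ of corruptions by
$$\mathsf{Err}_\tau(\mathcal A,P)=\mathbb E_{\mathcal S\sim P^n}\Big[\sup_{d_{\rm ham}(\mathcal S,\mathcal S')\le n\tau}\mathbb E_{\mathcal A}|\mathcal A(\mathcal S')-\theta(P)|\Big].$$
In our notation, their upper and lower bounds (Theorems 18 and 19) have total variation radii of order $\tau\log(n|\mathcal P_\eta|)$ and $\tau/\log n$. Both can be replaced by $\tau$.

**Corollary 12** *Let $1/n\le\tau\le1$, and let $\mathcal P$ have dimension at most $d$ at sample size $n$. Some algorithm satisfies, for all $P\in\mathcal P$,*
$$\mathsf{Err}_\tau(\mathcal A,P)\le C\sup_{k\ge1}2^{-k}\,\Omega\Big(\frac{C(d+k)}n,Ck\tau;P\Big).$$
*Conversely, for every $P\in\mathcal P$,*
$$\sup_{Q\in\mathcal P}\inf_{\mathcal A}\max\{\mathsf{Err}_\tau(\mathcal A,P),\mathsf{Err}_\tau(\mathcal A,Q)\}\ge\frac14\,\Omega\Big(\frac1{32n},\frac\tau4;P\Big).$$

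**Proof** Apply Theorem 7 with $a=2$ and $\varepsilon=1/(n\tau)$. Group privacy gives $\mathsf{Err}_\tau\le e\,\mathsf{Err}$, as in Lemma 42 of Asi et al. (2024).

For the converse, let $Q$ and $R$ be admitted in the modulus. By Markov's inequality, $P^n$ and $R^n$ can be coupled to differ in at most $n\tau$ places with probability at least $3/4$. Also $\mathrm{TV}(R^n,Q^n)\le\sqrt{2nH^2(R,Q)}\le1/4$. So $P^n$ and $Q^n$ can be coupled to differ in at most $n\tau$ places with probability at least $1/2$. On that event, the two robust losses sum to at least $|\theta(P)-\theta(Q)|$. ■

## Appendix A. Helper Lemmas

We use two standard results. Norms and covering numbers $\mathcal N$ are Euclidean, and clipping acts coordinatewise.

**Lemma 13** (VC covering bound; van der Vaart and Wellner, 1996, Theorem 2.6.7 with Lemmas 2.6.15 and 2.6.18) *Let $V\subset\mathbb R^N$ be a subspace of dimension at most $m$, where $m\ge1$, and let $0<\lambda<1$. Then $\{[v]_1:v\in V\}$ is covered by $(C/\lambda)^{Cm}$ balls of radius $\lambda\sqrt N$.*

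**Lemma 14** (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6) *Let $G\subset\mathbb R^n$ contain $0$ and lie in the centered ball of radius $s$. Let $\xi$ be a vector of independent uniform signs. With probability at least $1-2e^{-x}$,*
$$\sup_{g\in G}\langle\xi,g\rangle\le C\int_0^s\sqrt{\log\mathcal N(G,t)}\,dt+Cs\sqrt x.$$

## Appendix B. Properties of $D_b$

We prove Lemma 1. Write $D_b(P,Q)=\int\rho(p,q)$, where $\rho(p,q)=|p-q|\min\{|\log(p/q)|,b\}$. For $t\in[0,\infty]$ and $b\le1$,

$$\tfrac12\min\{|t-1|,b\}\le\min\{|\log t|,b\}\le2\min\{|t-1|,b\}.\tag{7}$$

Indeed, $|\log t|$ and $|t-1|$ are within a factor of $2$ on $[\frac12,2]$, and both exceed $\frac12$ outside it.

*Part 1.* The bound $D\le2bz$ is immediate. Where $p\ge q$, (7) gives $\rho\le2(p-q)^2/p\le8(\sqrt p-\sqrt q)^2$. By symmetry, $D\le16H^2$. For the lower bound, the set $\{|p-q|\le zq\}$ contributes at most $z$ to $\int|p-q|=2z$. Off this set, $\rho\ge\frac12|p-q|\min\{z,b\}$.

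*Part 2.* We argue pointwise. Let $p>q$ and $w=(p+q)/2$. Then $\log(w/q)\ge\log(p/w)\ge\frac12(1-q/p)$. By (7), both $\rho(p,w)$ and $\rho(w,q)$ are at least $\rho(p,q)/8$. If $r\ge w$, then $\rho(r,q)\ge\rho(w,q)$. If $r\le w$, then $\rho(p,r)\ge\rho(p,w)$.

*Part 3.* Let $g_\pm=\min\{(p-q)_\pm,bq\}$, $\mu_\pm=\int g_\pm$ and $\mu=\min\{\mu_+,\mu_-\}$. With $0/0=0$, set
$$r=q+\frac{\mu}{\mu_+}g_+-\frac{\mu}{\mu_-}g_-.$$
This is a probability density lying pointwise between $p$ and $q$. By (7),
$$\mathrm{TV}(P,R)=\mathrm{TV}(P,Q)-\mu\le\int_{|p-q|>bq}|p-q|\le\frac{2D}b,$$
$$\chi^2(R\|Q)\le\int|p-q|\min\{|p/q-1|,b\}\le2D.$$

*Part 4.* By (7), $p|\ell_{P,Q}|\le2|p-q|$, which gives the first claim. For the second, where $|q-p|>bp$ we have $|q-p||g|\le b|q-p|\le2\rho$. Elsewhere,
$$|q-p||g|\le\gamma pg^2+\frac{(q-p)^2}{4\gamma p}\le\gamma pg^2+\frac{\rho}{2\gamma}.$$
Integrate, using $2\le1/\gamma$. ■

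## Appendix C. Proofs for Section 4

### C.1. Clipped linear classes

A VC bound alone would leave a factor $\log n$ in Lemma 9. For general VC-subgraph models such a factor can be unavoidable (Baraud and Birgé, 2018). We therefore use linearity to bound the entropy near the origin. The proof combines the random sampling argument of Clarkson and Shor (1989) with the leverage score calculation of Cohen et al. (2015).

**Lemma 15** *Let $V\subset\mathbb R^n$ be a subspace of dimension at most $m$, where $m\ge1$ is an integer. Let $b,s>0$ and $0<\lambda\le1$. Every $\lambda s$-separated subset of $\{[v]_b:v\in V,\ \|[v]_b\|\le s\}$ has at most $(C/\lambda)^{Cm}$ elements.*

**Proof** Rescale so that $b=1$. Put $k=s^2$ and $\pi=m/(m+k)$. For $I\subset[n]$, define
$$\tau_i(I)=\sup\Big\{w_i^2:w\in V,\ \sum_{j\in I}w_j^2\le1\Big\}\in[0,\infty].$$
For $i\in I$, these are the diagonal entries of the orthogonal projection onto $V|_I$. Hence $\tau_i(I)\le1$ for $i\in I$, and $\sum_{i\in I}\tau_i(I)\le m$. For $i\notin I$, with $\infty/\infty=1$,
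$$\tau_i(I\cup\{i\})=\frac{\tau_i(I)}{1+\tau_i(I)}\ge\tfrac12\min\{\tau_i(I),1\}.$$
Say that $I$ *serves* $v$ if
$$\sum_{i\in I}v_i^2\le4\pi k\qquad\text{and}\qquad\sum_{i\notin I}\min\{\tau_i(I),1\}\le12k.$$

*Step 1: one set serves many vectors.* Let $I$ contain each index independently with probability $\pi$. Fix $v\in V$ with $\|[v]_1\|^2\le k$, and let $J=\{i:|v_i|>1\}$. Then $|J|\le k$, so $I$ misses $J$ with probability at least $(1+m/k)^{-k}\ge e^{-m}$.

Condition on this event. Then $\mathbb E\sum_{i\in I}v_i^2\le\pi k$, and
$$\mathbb E\sum_{i\notin I\cup J}\tau_i(I\cup\{i\})=\frac{1-\pi}\pi\,\mathbb E\sum_{i\in I}\tau_i(I)\le k.$$
Thus $\mathbb E\sum_{i\notin I}\min\{\tau_i(I),1\}\le2k+|J|\le3k$. By Markov's inequality, $I$ serves $v$ with conditional probability at least $1/2$.

Now take a separated set, and choose a preimage $v\in V$ for each of its elements. By averaging, some fixed $I$ serves at least a fraction $e^{-m}/2$ of these preimages.

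*Step 2: the served vectors have a small cover.* Let $U=\{i:\tau_i(I)>1\}$. This set is disjoint from $I$, so $|U|\le12k$. By Lemma 13, the clipped restrictions to $U$ are covered by $(C/\lambda)^{Cm}$ balls of radius $t=\lambda s/4$.

The map $w|_I\mapsto w|_{U^c}$ is well defined and linear on $V|_I$. Its squared Hilbert–Schmidt norm is $\sum_{i\notin U}\tau_i(I)\le m+12k$. So the restrictions of the served vectors to $U^c$ lie in an ellipsoid whose semiaxes $a_1,\dots,a_m\ge0$ satisfy
$$\sum_ja_j^2\le4\pi k(m+12k)\le48mk.$$
In $\mathbb R^m$, the $t/2$-neighborhood of this ellipsoid lies in the ellipsoid with semiaxes $(2a_j^2+t^2/2)^{1/2}$. By volume comparison and the AM–GM inequality, the covering number at radius $t$ is at most
$$\prod_j\big(2+8a_j^2/t^2\big)^{1/2}\le\big(2+384k/t^2\big)^{m/2}\le(79/\lambda)^m.$$

Clipping is a contraction. The product of the two covers therefore covers the clipped served vectors at radius $\sqrt2\,t<\lambda s/2$. Each ball contains at most one point of the separated set, which thus has at most $2e^m(79/\lambda)^m(C/\lambda)^{Cm}$ elements. ■

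The next lemma uses the offset symmetrization of Liang et al. (2015).

**Lemma 16** *Let $b\le1$. Let $\mathcal G$ be a countable set of functions $[f]_b$, with $f$ in a linear space of measurable functions of dimension at most $m$, where $m\ge1$. For any $P$ and $x\ge0$, with probability at least $1-e^{-x}$ over $\mathcal S\sim P^n$,*
$$\sum_{i=1}^n\big(Pg-g(S_i)\big)\le\frac n{24}Pg^2+C(m+x)\quad\text{for all }g\in\mathcal G.$$

**Proof** Let $\alpha=1/96$ and $\zeta(y)=(\sqrt{1+4\alpha y}-1)/(2\alpha)$. Then $\zeta(0)=0$, and $1/\sqrt2\le\zeta'\le\sqrt2$ on $[-1,1]$. For $h=\zeta\circ g$, we have $g=h+\alpha h^2$ and $h-\alpha h^2\ge g-g^2/24$. It therefore suffices to bound
$$Z=\sup_h\sum_i\big(P(h-\alpha h^2)-h(S_i)-\alpha h(S_i)^2\big).$$

Replace the expectation by an independent sample $(S_i')$ using Jensen's inequality. Then swap each pair $S_i,S_i'$ at random, which leaves the quadratic terms unchanged. By Cauchy–Schwarz, for $\gamma>0$,
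$$\mathbb Ee^{\gamma Z}\le\mathbb Ee^{2\gamma Y},\qquad Y=\sup_h\sum_i\big(\xi_ih(S_i)-\alpha h(S_i)^2\big),$$
where the $\xi_i$ are independent uniform signs.

Condition on $\mathcal S$, and view each $h$ as a vector in $\mathbb R^n$. Since $\zeta$ is bi-Lipschitz and fixes $0$, Lemma 15 covers $\{h:\|h\|\le s\}\cup\{0\}$ by $(C/\lambda)^{Cm}$ balls of radius $\lambda s$. Apply Lemma 14 with $s=2^j$ and take a union bound over $j\ge0$. With probability at least $1-e^{-x}$,
$$\sup_{\|h\|\le2^j}\langle\xi,h\rangle\le C2^j\sqrt{m+x+j}\quad\text{for all }j\ge0.$$
On this event, vectors with $\|h\|\le1$ contribute at most $C\sqrt{m+x}$ to $Y$. Those with $2^{j-1}<\|h\|\le2^j$ contribute at most $C2^j\sqrt{m+x+j}-\alpha4^{j-1}$. Both quantities are at most $C'(m+x)$, uniformly in $j$.

It follows that $\mathbb Ee^{Y/(2C')}\le2e^{m/2}$. Take $\gamma=1/(4C')$ and apply Markov's inequality to $e^{\gamma Z}$. ■

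### C.2. Proof of Lemma 9

We may take the sets $\mathcal E_j$ to be disjoint. Fix their densities in exponential form with respect to a common dominating measure.

Consider one set $\mathcal E_j$, with densities $q=fe^{\langle\eta,\mathsf t\rangle-\Psi(\eta)}$, and let $G=\{p_0>0,\ f>0\}$. Outside $G$, the function $\ell_{P_0,Q}$ does not depend on $Q\in\mathcal E_j$. Let $f_0$ equal this common function outside $G$, and $\log(p_0/f)$ on $G$. Then
$$\ell_{P_0,Q}=\big[f_0-1_G\langle\eta,\mathsf t\rangle+\Psi(\eta)1_G\big]_b.$$
So Lemma 16 applies, with dimension at most $d+2$.

Write $g=\ell_{P_0,Q}$ and $D=D_b(P_0,Q)$. Lemma 1(4) gives $P_0g^2\le2D$. Apply its second claim to $g$ with $\gamma=1/16$, and to $g^2$ with $\gamma=1/2$. Since $D_b(P,P_0)\le d/n$, we obtain
$$Pg-P_0g\ge-\frac D8-\frac{16d}n,\qquad Pg^2\le3D+\frac{2d}n.$$
Because $P_0g-Qg=D$,
$$T_{P_0,Q}=\sum_i\big(g(S_i)-Pg\big)+n(Pg-P_0g)+\frac{nD}2.$$
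Hence there is a universal $C_1$ such that, for any $x_j\ge0$, with probability at least $1-e^{-x_j}$,
$$T_{P_0,Q}\ge\frac n4D_b(P_0,Q)-C_1(d+x_j)\quad\text{for all }Q\in\mathcal E_j.$$

Let $\Delta_j=\inf_{Q\in\mathcal E_j}nD_b(P_0,Q)$. By (D2) and $d\ge1$,
$$\sum_je^{-\Delta_j/(8C_1)}\le\sum_{s=1}^\infty\big(es\,e^{-(s-1)/(8C_1)}\big)^d\le\Big(\sum_{s=1}^\infty es\,e^{-(s-1)/(8C_1)}\Big)^d=e^{C_2d}$$
for a universal $C_2$. Take $x_j=x+C_2d+\Delta_j/(8C_1)$ and apply a union bound over $j$. The claim follows because $\Delta_j\le nD_b(P_0,Q)$ for $Q\in\mathcal E_j$. ■

### C.3. Proof of Proposition 6

For part 1, take the points of the cover as singleton sets. For part 2, take a countable subset of each exponential family that is dense in total variation. In both cases (D1) follows from $D_b\le2\,\mathrm{TV}$, and (D2) holds because there are at most $e^d$ sets in total.

For part 3, let $\varphi(z)=z\min\{z,b\}$. Lemma 1(1) gives
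$$\frac{\varphi(\|u-v\|)}{2L^2}\le D_b(P_u,P_v)\le16L^2\varphi(\|u-v\|).$$
Choose $z_0$ with $16L^2\varphi(z_0)=d/n$, and take the singletons indexed by a maximal $z_0$-separated subset of $U$. Then (D1) holds.

Since $\varphi(tz)\ge t\varphi(z)$ for $t\ge1$, the inequality $nD_b(P_u,P_v)\le sd$ forces $\|u-v\|\le32L^4sz_0$. By volume comparison, at most $(65L^4s)^m\le(es)^d$ net points satisfy it. This proves (D2). ■
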